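\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[table]{xcolor}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue!50!black]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\proj}{proj}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
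\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\z}{\bm z}
\newcommand{\w}{\bm w}
\newcommand{\bu}{\bm u}
\newcommand{\bd}{\bm d}
\newcommand{\be}{\bm e}
\newcommand{\bxi}{\bm\xi}
\newcommand{\bz}{\mathbf 0}
\newcommand{\eps}{\epsilon}
\newcommand{\KL}{K{\L}}
\newcommand{\new}{\cellcolor{gray!15}}

\begin{document}
\title{\bf Perturbation Meets the \KL{} Condition: A Phase Transition at Exponent $3/4$ in Nonconvex-Concave Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In smooth nonconvex-concave minimax optimization, dual perturbation makes game stationarity (GS) cheaper than optimization stationarity (OS): the optimal oracle complexities are $\eps^{-5/2}$ and $\eps^{-3}$. We determine how far these rates can be improved when the concave dual problem also satisfies a global Kurdyka--{\L}ojasiewicz (\KL) inequality with exponent $\theta\in(1/2,1)$. Up to logarithmic factors, the dimension-free complexity of deterministic first-order methods on constrained problems is $\eps^{-(2\theta+1)}$ for OS and $\eps^{-\min\{2\theta+1,\,5/2\}}$ for GS. Our main result is the lower bound for GS, which holds for randomized methods as well. It shows that the two sources of speed-up do not combine. For $\theta\le3/4$, GS has the same exponent as OS. For $\theta\ge3/4$, the \KL{} condition leaves the exponent $5/2$ unchanged.
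\end{abstract}

\section{Introduction}\label{sec:intro}
We study the first-order complexity of the nonconvex-concave (NC-C) problem
\begin{equation}\label{eq:prob}
\min_{\x\in\cX}\max_{\y\in\cY}f(\x,\y).
\end{equation}
Here $f$ has an $\ell$-Lipschitz gradient and is concave in $\y$, both sets are closed and convex, and $\cY$ is bounded. Two solution concepts are in use. Optimization stationarity (OS) asks for an approximate stationary point of the value function $\Phi(\x):=\max_{\y\in\cY}f(\x,\y)$. Game stationarity (GS) asks only that both players have small first-order residuals.

\citet{LNPZ26} explain the rates for these two concepts through two mechanisms. The first is \emph{smoothing}, which adds a proximal term in $\x$ \citep{ZXSL20} and helps under both concepts. The second is \emph{dual perturbation}, which subtracts $\frac{r_{\y}}2\|\y\|^2$. GS tolerates $r_{\y}$ of order $\eps$, while OS tolerates only order $\eps^2$. Used together, the two mechanisms give $\tO(\eps^{-5/2})$ oracle calls for GS and $\tO(\eps^{-3})$ for OS; see also \citet{LJJ20} and \citet{OLR21}. Both exponents are now known to be optimal. \citet{PZL26} prove this for all deterministic methods and remove the logarithms. For zero-respecting methods, \citet{WGY26} prove the OS bound and \citet{ZXS26} prove both bounds.

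Faster rates therefore need more structure, and a standard choice is a \emph{\KL{} inequality} for the dual problem. With exponent $\theta\ge1/2$, smoothing reaches both GS and OS in $\cO(\eps^{-4\theta})$ iterations, even without concavity \citep{YOLH22,LZS25}. Local versions of the condition are studied by \citet{LW25}. The lower bounds that we know of concern $\theta=1/2$, either under strong concavity \citep{LTZJ21,ZYGKH21,ZXS26} or without concavity \citep{PL26}. In their closing remarks, \citet{LNPZ26} ask what roles smoothing and perturbation play under \KL{} conditions.

\vskip5pt
\noindent\textbf{Our contributions.}
We take up this question at the level of oracle complexity, for concave duals that satisfy a global \KL{} inequality with $\theta\in(1/2,1)$. Concavity on a bounded set already gives the inequality with $\theta=1$, and strong concavity gives it with $\theta=1/2$. GS is easier than OS at the first endpoint and not at the second.
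\begin{enumerate}[label=(Q1)]
\item\textbf{For which \KL{} exponents is an $\eps$-GS point cheaper to find than an $\eps$-OS point?}
\end{enumerate}
We show that the exponents differ exactly when $\theta>3/4$. A method that keeps moving the center of the perturbation finds both kinds of point in $\tO(\eps^{-(2\theta+1)})$ calls, and no deterministic method has a better exponent for OS. For $\theta\le3/4$ we prove that no method, deterministic or randomized, has a better exponent for GS either.

There are thus two ways to beat $\eps^{-3}$ for GS. One exploits the \KL{} inequality, and the other exploits the larger perturbation that GS allows.
\begin{enumerate}[label=(Q2)]
\item\textbf{Can a method gain from both at once?}
\end{enumerate}
There is a good reason to expect so. Under the \KL{} inequality, a single proximal subproblem can be solved to dual residual $\eps$ in $\tO(\eps^{-(1-1/(2\theta))})$ calls. With $\eps^{-2}$ subproblems, this suggests the exponent $3-1/(2\theta)$, which is below both $2\theta+1$ and $5/2$. Rescaling the known hard instances gives a lower bound with exactly this exponent (Remark~\ref{rem:guess}).

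Nevertheless, the answer to (Q2) is no. The optimal exponent for GS is $\min\{2\theta+1,5/2\}$. For example, quartic dual growth corresponds to $\theta=3/4$, and there the exponent is $5/2$ rather than $7/3$. Table~\ref{tab:rates} collects the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{Optimization Stationarity}&\multicolumn{2}{c}{Game Stationarity}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
Concave dual&Upper&Lower&Upper&Lower\\
\midrule
no \KL{} condition&$\cO(\eps^{-3})$&$\Omega(\eps^{-3})$&$\cO(\eps^{-5/2})$&$\Omega(\eps^{-5/2})$\\
$3/4<\theta<1$&\new$\tO(\eps^{-2\theta-1})$&\new$\Omega(\eps^{-2\theta-1})$&$\cO(\eps^{-5/2})$&\new$\Omega(\eps^{-5/2})$\\
$\theta=3/4$&\new$\tO(\eps^{-5/2})$&\new$\Omega(\eps^{-5/2})$&$\cO(\eps^{-5/2})$&\new$\Omega(\eps^{-5/2}\log^{-1/4}\frac1\eps)$\\
$1/2<\theta<3/4$&\new$\tO(\eps^{-2\theta-1})$&\new$\Omega(\eps^{-2\theta-1})$&\new$\tO(\eps^{-2\theta-1})$&\new$\Omega(\eps^{-2\theta-1})$\\
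\bottomrule
\end{tabular}
\caption{Dimension-free deterministic oracle complexity, with all parameters other than $\eps$ fixed. Shaded bounds are proved here, and the others are from \citet{PZL26}. The shaded GS lower bounds also hold for randomized methods.}\label{tab:rates}
\end{table}

The main work is the hard instance for GS. Like earlier ones, it inserts long inner chains into a nonconvex outer chain \citep{CDHS20,LTZJ21,ZYGKH21}. Its inner chains alternate between primal and dual coordinates, as in \citet{OX21}, \citet{PZL26} and \citet{ZXS26}. They are hidden by flat regions and a random rotation, as in \citet{WS16} and \citet{CDHS20}. The new ingredient is a scalar primal variable that acts as a clock. It sets the dual curvature of each stage according to the age of that stage, so that few stages are nearly flat at any time. The threshold $3/4$ is where this schedule starts to conflict with smoothness in the clock.

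The remaining bounds use known tools. The upper bounds combine the surrogate of \citet{LNPZ26} with the idea of restarting under an error bound \citep[see][]{RdA20}. The OS lower bound is a reduction to \citet{PZL26}.

\vskip5pt
\noindent\textbf{Notation.}
Vectors are bold, $\be_j$ is the $j$th coordinate vector, and $\B(r)$ is the closed Euclidean ball of radius $r$ about the origin. We write $N_{\cX}$ for the normal cone and $s_+=\max\{s,0\}$. The letter $C$ denotes absolute constants, and $c_\theta,C_\theta$ denote positive constants that depend only on $\theta$; all may change from line to line. Constants in $\cO,\Omega,\Theta$ may depend on $\theta$. A tilde also hides powers of logarithms of the problem parameters and of $1/\eps$.

\vskip5pt
\noindent\textbf{Structure of the paper.}
Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:main} states the results. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:close} lists what remains open, and three technical proofs are in Appendix~\ref{app}.

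\section{Preliminaries}\label{sec:pre}
\begin{assumption}[Smooth NC-C problem]\label{ass:basic}
The sets $\cX$ and $\cY$ are closed, convex and contain the origin, and $\cY$ has diameter at most $D$. The gradient of $f$ is $\ell$-Lipschitz on $\cX\times\cY$, each $f(\x,\cdot)$ is concave on $\cY$, and $\Phi(\bz)-\inf_{\cX}\Phi\le\Delta$.
\end{assumption}
Define the residuals and the proximal point by
\begin{gather*}
G_{\x}(\x,\y):=\dist\big(\bz,\nabla_{\x}f(\x,\y)+N_{\cX}(\x)\big),\qquad
G_{\y}(\x,\y):=\dist\big(\bz,-\nabla_{\y}f(\x,\y)+N_{\cY}(\y)\big),\\
\x_{\z}:=\operatorname*{argmin}_{\x\in\cX}\ \Phi(\x)+\ell\|\x-\z\|^2 .
\end{gather*}
\begin{definition}[Stationarity]
A pair $(\x,\y)\in\cX\times\cY$ is an $\eps$-GS point if $G_{\x}(\x,\y)\le\eps$ and $G_{\y}(\x,\y)\le\eps$. A point $\z\in\cX$ is an $\eps$-OS point if $2\ell\|\x_{\z}-\z\|\le\eps$.
\end{definition}
For all feasible $\x'$ and $\y'$, the definition of the normal cone gives
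\begin{equation}\label{eq:vi}
\langle\nabla_{\x}f(\x,\y),\x-\x'\rangle\le G_{\x}\|\x-\x'\|,\qquad
\langle\nabla_{\y}f(\x,\y),\y'-\y\rangle\le G_{\y}\|\y-\y'\|.
\end{equation}
On a product set, the same holds for each factor with its own residual.

A \emph{first-order method} knows the two sets and all parameters. It adaptively queries points of $\cX\times\cY$ and receives $f$ and $\nabla f$ there. Its output counts as a query. The dimensions are not restricted.

\subsection{The Dual \KL{} Condition}
\begin{assumption}[Dual \KL{} inequality]\label{ass:kl}
There are $\theta\in(1/2,1)$ and $R>0$ such that
\[
\left(\frac{\Phi(\x)-f(\x,\y)}{\ell R^2}\right)^{\theta}\le\frac{G_{\y}(\x,\y)}{\ell R}\qquad\text{for all }(\x,\y)\in\cX\times\cY .
\]
\end{assumption}
This is the condition of \citet{LZS25}, with its constant expressed as a length $R$. It becomes weaker as $R$ grows. Throughout, we put
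\[
p:=\frac1{1-\theta}\in(2,\infty),\qquad\kappa:=\frac{\ell R}{\eps}.
\]
For concave functions the condition is equivalent to growth of order $p$.
\begin{lemma}[{\citealp[Theorem 5]{BNPS17}}]\label{lem:eb}
Let a smooth concave function on $\cY$ have maximizer set $\cS$, optimality gap $\Gamma(\y)$ and residual $G(\y)$.
\begin{enumerate}[(i)]
\item If $\Gamma\ge\ell R^2(\dist(\cdot,\cS)/R)^p$ on $\cY$, then $(\Gamma/\ell R^2)^\theta\le G/\ell R$ on $\cY$.
\item If $(\Gamma/\ell R^2)^\theta\le G/\ell R$ on $\cY$, then $\dist(\cdot,\cS)\le pR\,(\Gamma/\ell R^2)^{1/p}$ on $\cY$.
\end{enumerate}
\end{lemma}
Replacing $f$ by $\lambda'\lambda^2f(\cdot/\lambda)$ on $\lambda\cX\times\lambda\cY$ gives an equivalent problem, with
\begin{equation}\label{eq:scale}
(\ell,D,R,\Delta,\eps)\ \mapsto\ (\lambda'\ell,\ \lambda D,\ \lambda R,\ \lambda'\lambda^2\Delta,\ \lambda'\lambda\eps).
\end{equation}

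\subsection{Smoothing and Dual Perturbation}
Let $P(\z):=\Phi(\x_{\z})+\ell\|\x_{\z}-\z\|^2$ be the Moreau envelope. Let
\[
d_{\z}(\y):=\min_{\x\in\cX}f(\x,\y)+\ell\|\x-\z\|^2,
\]
with minimizer $\x_{\z}(\y)$, and let $\cS_{\z}$ be the maximizer set of $d_{\z}$ on $\cY$. By strong convexity, $\x_{\z}(\y)$ is $1$-Lipschitz in $\y$ and $2$-Lipschitz in $\z$. The function $d_{\z}$ is concave, with gradient $\nabla_{\y}f(\x_{\z}(\y),\y)$. By the minimax theorem, $\max d_{\z}=P(\z)$, and $(\x_{\z},\y)$ is a saddle point of $f+\ell\|\x-\z\|^2$ for every $\y\in\cS_{\z}$. In particular,
\begin{equation}\label{eq:osgs}
\z\text{ is an $\eps$-OS point and }\y\in\cS_{\z}\quad\Longrightarrow\quad(\x_{\z},\y)\text{ is an $\eps$-GS point}.
\end{equation}
We use the surrogate of \citet{LNPZ26}, with the perturbation centered at an \emph{anchor} $\bar\y\in\cY$:
\[
F(\x,\y;\z,\bar\y):=f(\x,\y)+\ell\|\x-\z\|^2-\frac{r_{\y}}2\|\y-\bar\y\|^2 .
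\]

\section{Main Results}\label{sec:main}
\subsection{Perturbed Smoothing with a Moving Anchor}
We describe the method in units where $\ell=R=1$, which \eqref{eq:scale} allows. The routine $\mathrm{Solve}(\z,\bar\y)$ returns a feasible pair within distance $\eta:=\min\{\varrho/4,\eps/1000\}$ of the saddle point of $F(\cdot,\cdot;\z,\bar\y)$.

\begin{algorithm}[ht]
\caption{Perturbed smoothing with a moving anchor}\label{alg}
\KwData{radius $\varrho\in(0,1]$, perturbation $r_{\y}\in(0,1]$, epoch length $L$; initially $\z=\bz$, $\bar\y=\bz$}
\For{\textnormal{epoch} $=1,2,\dots$}{
repeat $\lceil\log_2(1+D/\varrho)\rceil$ times: $\bar\y\leftarrow$ the dual part of $\mathrm{Solve}(\z,\bar\y)$\;
\For{$k=1,\dots,L$}{
$(\hat\x,\hat\y)\leftarrow\mathrm{Solve}(\z,\bar\y)$\;
\If{$\|\hat\x-\z\|\le\eps/8$}{
return $\z$ and $(\x^{\rm out},\y^{\rm out}):=\proj_{\cX\times\cY}\big(\hat\x-\frac14\nabla_{\x}F(\hat\x,\hat\y),\ \hat\y+\frac14\nabla_{\y}F(\hat\x,\hat\y)\big)$\;}
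$\z\leftarrow\z+\frac\eps{16}(\hat\x-\z)/\|\hat\x-\z\|$\;
}}
\end{algorithm}

\subsection{Complexity Bounds and their Tightness}
\begin{theorem}[Upper bounds]\label{thm:upper}
Let Assumptions~\ref{ass:basic} and~\ref{ass:kl} hold, let $\eps\le\ell R$, and put $\bar c:=10^{-4}(4p)^{-p}$.
\begin{enumerate}[(i)]
\item (Game Stationarity) With $\varrho=1$, $r_{\y}=\bar c/\kappa$ and $L=\lceil\kappa\rceil$, Algorithm~\ref{alg} returns an $\eps$-GS point after $\tO\big((\ell\Delta/\eps^2+\kappa)\,\kappa^{1/2}\big)$ oracle calls.
\item (Both notions) With $\varrho=\kappa^{-2/p}$, $r_{\y}=\bar c\varrho^{p-2}$ and $L=1$, it returns an $\eps$-OS point and an $\eps$-GS point after $\tO\big((\ell\Delta/\eps^2+1)\,\kappa^{2\theta-1}\big)$ oracle calls.
\end{enumerate}
\end{theorem}

The next theorem is our main result. Define
\[
Q_\theta(\kappa):=\begin{cases}\kappa^{2\theta-1},&1/2<\theta<3/4,\\ \kappa^{1/2}(\log\kappa)^{-1/4},&\theta=3/4,\\ \kappa^{1/2},&3/4<\theta<1.\end{cases}
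\]
\begin{theorem}[Lower bound for game stationarity]\label{thm:gs}
For each $\theta\in(1/2,1)$ there is $c_\theta>0$ such that the following holds whenever $0<\eps\le c_\theta\min\{\ell R,\ell D,\sqrt{\ell\Delta}\}$. For every randomized first-order method, there is a problem satisfying Assumptions~\ref{ass:basic} and~\ref{ass:kl} on which, with probability at least $9/10$, none of the first
\[
c_\theta\,\frac{\ell\Delta}{\eps^2}\,\min\Big\{Q_\theta(\kappa),\ \sqrt{\ell D/\eps}\Big\}
\]
queries is an $\eps$-GS point, and none has an $\eps$-OS point as its primal part. The sets $\cX$ and $\cY$ are products of Euclidean balls.
\end{theorem}

\begin{theorem}[Lower bound for optimization stationarity]\label{thm:os}
For $\theta$ and $\eps$ as in Theorem~\ref{thm:gs}, every deterministic first-order method needs
$\Omega\big(\frac{\ell\Delta}{\eps^2}\min\{\kappa^{2\theta-1},\ell D/\eps\}\big)$
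queries to find an $\eps$-OS point on some problem satisfying Assumptions~\ref{ass:basic} and~\ref{ass:kl}.
\end{theorem}

Under Assumption~\ref{ass:basic} alone, \citet[Theorems 3.3 and 3.4]{PZL26} find an $\eps$-OS point in $\cO(\ell^2D\Delta\eps^{-3})$ calls if $\eps\le\min\{\ell D,\sqrt{\ell\Delta}\}$. They find an $\eps$-GS point in $\cO(\ell^{3/2}D^{1/2}\Delta\eps^{-5/2})$ calls if $\eps\le\min\{\ell D,\Delta/D\}$. Taking the best of these bounds and Theorem~\ref{thm:upper} matches our lower bounds in every parameter.

\begin{corollary}
Let $\bar D:=\min\{R,D\}$ and $\eps\le c_\theta\min\{\ell\bar D,\Delta/\bar D\}$. Under Assumptions~\ref{ass:basic} and~\ref{ass:kl}, the deterministic oracle complexities of GS and OS are, respectively,
\[
\widetilde\Theta\bigg(\frac{\ell\Delta}{\eps^2}\min\bigg\{\Big(\frac{\ell R}\eps\Big)^{2\theta-1},\Big(\frac{\ell\bar D}\eps\Big)^{1/2}\bigg\}\bigg)
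\quad\text{and}\quad
\widetilde\Theta\bigg(\frac{\ell\Delta}{\eps^2}\min\bigg\{\Big(\frac{\ell R}\eps\Big)^{2\theta-1},\frac{\ell D}\eps\bigg\}\bigg).
\]
The first is also the complexity of GS for randomized methods with success probability $1/2$.
\end{corollary}

\section{Convergence Analysis}\label{sec:upper}
In this section $\ell=R=1$, so $\eps=1/\kappa\le1$. The dual function inherits the \KL{} inequality, as in \citet{YOLH22} and \citet{LZS25}, because
$P(\z)-d_{\z}(\y)\le\Phi(\x_{\z}(\y))-f(\x_{\z}(\y),\y)$.
Lemma~\ref{lem:eb}(ii) therefore gives
\begin{equation}\label{eq:eb}
\dist(\y,\cS_{\z})\le p\,G_{\y}(\x_{\z}(\y),\y)^{1/(p-1)}.
\end{equation}

\begin{lemma}[Effect of the anchor]\label{lem:anchor}
Let $(\x^+,\y^+)$ be the saddle point of $F(\cdot,\cdot;\z,\bar\y)$ and let $e:=\dist(\bar\y,\cS_{\z})$. Then $\|\y^+-\bar\y\|\le e$ and $\|\x^+-\x_{\z}\|\le\sqrt{r_{\y}}\,e/2$. If $r_{\y}\le(4p)^{1-p}\varrho^{p-2}$, then line~2 of Algorithm~\ref{alg} ends with $e\le\varrho$.
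\end{lemma}
\begin{proof}
Let $\y^\circ:=\proj_{\cS_{\z}}\bar\y$. The saddle operator of $f+\|\x-\z\|^2$, including the normal cones, is monotone, and is $1$-strongly monotone in $\x$. It contains $\bz$ at $(\x_{\z},\y^\circ)$ and $(\bz,r_{\y}(\bar\y-\y^+))$ at $(\x^+,\y^+)$. Hence
\[
\|\x^+-\x_{\z}\|^2\le r_{\y}\langle\bar\y-\y^+,\y^+-\y^\circ\rangle\le r_{\y}\|\bar\y-\y^+\|\,\big(e-\|\bar\y-\y^+\|\big),
\]
which gives the first two claims. We have $\x^+=\x_{\z}(\y^+)$ and $G_{\y}(\x^+,\y^+)\le r_{\y}e$. So \eqref{eq:eb} yields
$\dist(\y^+,\cS_{\z})\le\frac14(\varrho^{p-2}e)^{1/(p-1)}\le\frac14\max\{e,\varrho\}$.
As $\eta\le\varrho/4$, each repetition replaces $e$ by at most $\frac12\max\{e,\varrho\}$. Initially $e\le D$.
\end{proof}

The cost of the inner solver is standard; see Appendix~\ref{app:solve}.
\begin{lemma}\label{lem:solve}
For $\z\in\cX$, $\mathrm{Solve}(\z,\bar\y)$ can be implemented with $\cO(r_{\y}^{-1/2}\log^2\Xi)$ oracle calls, where $\Xi:=(2+D+\Delta+\|\z\|)/(r_{\y}\eta)$.
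\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Both parameter choices satisfy the condition in Lemma~\ref{lem:anchor}. Each update of $\z$ is a convex combination, so $\z\in\cX$. We use two observations.

\emph{Output.} The field $(\nabla_{\x}F,-\nabla_{\y}F)$ is $3$-Lipschitz, and $(\x^+,\y^+)$ is a fixed point of the projected step. The output pair is thus within $2\eta$ of $(\x^+,\y^+)$ and within $3\eta$ of $(\hat\x,\hat\y)$. Its residuals for $F$ are at most $(4+3)\cdot3\eta$. For $f$ this gives $G_{\x}\le27\eta+\eps/4$ and $G_{\y}\le23\eta+r_{\y}e$. So the pair is an $\eps$-GS point whenever $r_{\y}e\le\eps/2$.

\emph{Descent.} Let $\z'$ be the update of $\z$, and let $\|\x-\hat\x\|\le\eps/16$. Since $\|\hat\x-\z\|>\eps/8$, expanding the square gives
\begin{equation}\label{eq:descent}
\|\x-\z'\|^2\le\|\x-\z\|^2-\eps^2/256 .
\end{equation}

(i) During an epoch that starts at $\z^0$, we have $\|\z-\z^0\|\le1/8$. Every $\y\in\cS_{\z^0}$ then has $G_{\y}(\x_{\z}(\y),\y)\le1/4$, so it is within $p$ of $\cS_{\z}$ by \eqref{eq:eb}. Hence $e\le2p$ throughout the epoch, and any output pair is an $\eps$-GS point. Let $\bar P(\z)$ be the saddle value of $F$ for the current anchor. Then $\bar P\le P\le\bar P+r_{\y}e^2/2$. By \eqref{eq:descent} with $\x=\x^+$, each step lowers $\bar P$ by at least $\eps^2/256$. A complete epoch thus lowers $P$ by at least $L\eps^2/256-2p^2r_{\y}\ge L\eps^2/512$. Since $P(\bz)-\inf P\le\Delta$, there are at most $512\Delta/\eps^2+L$ steps.

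(ii) Now $e\le\varrho$ at every step, and $r_{\y}\varrho\le\sqrt{r_{\y}}\,\varrho\le\eps/100$. So any output pair is an $\eps$-GS point, and $\|\hat\x-\x_{\z}\|\le\eps/100$. By \eqref{eq:descent} with $\x=\x_{\z}$, there are at most $256\Delta/\eps^2+1$ steps. At termination $2\|\x_{\z}-\z\|\le\eps$.

In both cases $\|\z\|$ is at most the number of steps, and Lemma~\ref{lem:solve} gives the stated cost. In (ii) we use $(p-2)/p=2\theta-1$.
\end{proof}

\section{Tight Analysis}\label{sec:lower}
\subsection{Game Stationarity}
The hard instance has $M$ stages. Each stage delays the method by $n/2$ queries and adds only $\cO(1)$ to the initial gap. To achieve this, it moves the dual variable a distance $n$ in a direction of curvature $n^{-2}$. If $k$ stages were this flat at once, a dual point at distance $n\sqrt k$ from the maximizers would have a gap of order $k$. Growth of order $p$ on the same scale requires $k^{p/2}$.

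We therefore add a primal variable $t$ and call $\tau=t-i$ the \emph{age} of stage $i$. The stage receives curvature $\alpha(\tau)^2/n^2$, where $\alpha(\tau)$ grows like $|\tau|^{(p-2)/4}$. Smoothness in $t$ calls for a bound on $\sum_i\alpha'(t-i)^2$. This series converges exactly when $p<4$, that is, when $\theta<3/4$. For larger $p$ the profile has to be scaled down.

\subsubsection{The Hard Instance}
Fix an integer $M\ge1$ and a power of two $n\ge8$. Put $h:=n/2$ and $W:=n^2$. Three more parameters are chosen later: $\delta\in[0,1]$, a radius $U\in[3n,\infty]$ and a dimension $m>Mn$.

\emph{Scalar functions.} Let $\psi$ be the step function with $\psi(0)=0$ and $\psi'(s)=4\min\{s,1-s\}_+$. It equals $0$ for $s\le0$ and $1$ for $s\ge1$. Put $\phi(s):=\int_0^s\psi$ and $\chi(s):=\psi((s+4)/8)$, so that $\chi'\ge1/8$ on $[-2,2]$. For $r,s\ge0$ let
\[
\Lambda(r,s):=(r-s)_+^2,\qquad H(r,s):=\Lambda(r,s)-\tfrac12\Lambda(r,2s).
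\]
The function $H(\cdot,s)$ is convex and nondecreasing, and
\begin{equation}\label{eq:H}
\tfrac12\Lambda(r,s)\le H(r,s)\le H(r,0)=\tfrac12r^2,\qquad-2s\le\partial_sH\le0,\qquad\partial_sH=-2s\ \text{ if }r\ge2s .
\end{equation}

\emph{The curvature profile.} Let $\gamma:=(p-2)/4$, $j_\star:=\log_2W$ and
$a:=\big(\sum_{j=1}^{j_\star}2^{j(2\gamma-1)}\big)^{-1/2}$.
Put $\alpha_1:=1$, $\alpha_{j_\star}:=7n$ and $\alpha_j:=\max\{1,a2^{\gamma j}\}$ for $1<j<j_\star$. Since $a2^{\gamma j}\le2^{j/2}\le n$, this sequence is nondecreasing and $\alpha_j\ge a2^{\gamma j}/\sqrt2$ for all $j$. Also $\sum_j\alpha_j^22^{-j}\le51$. Define
\[
\alpha(\tau):=1+\sum_{j=1}^{j_\star-1}(\alpha_{j+1}-\alpha_j)\,\psi(2^{-j}|\tau|-1).
\]
This function is nondecreasing in $|\tau|$. It equals $1$ for $|\tau|\le2$, $\alpha_j$ at $|\tau|=2^j$, and $7n$ for $|\tau|\ge W$. Hence
\begin{equation}\label{eq:alow}
\alpha(\tau)\ge c_\theta\,a\,(1+|\tau|)^\gamma\qquad\text{for }|\tau|\le3W .
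\end{equation}
Let $\nu(\tau)$ equal $1$ for $|\tau|\le2$, $\alpha_{j+1}^24^{-j}$ for $2^j<|\tau|\le2^{j+1}$ with $1\le j<j_\star$, $n^{-2}$ for $W<\tau\le3W$, and $0$ elsewhere. Summing over dyadic intervals gives
\begin{equation}\label{eq:nu}
(\alpha')^2+\alpha|\alpha''|\le C\nu\quad\text{and}\quad\sum_{i\in\mathbb Z}\nu(t-i)\le C\quad\text{for all }t .
\end{equation}

\emph{The inner chain.} Let $E$ project $\R^m$ onto its first $n$ coordinates. Define $A\in\R^{m\times m}$ by $(A\y)_1=y_1/\sqrt n$, $(A\y)_j=y_j-y_{j-1}$ for $2\le j\le n$, and $(A\y)_j=0$ for $j>n$. Put
\[
\y^\star:=\sqrt n\sum_{j=1}^n\be_j,\qquad q(\y):=8n^{-3/2}\sum_{j=h+1}^ny_j,\qquad|\bd|_\delta:=\dist(\bd,[-\delta,\delta]^m).
\]
Then $\|A\|\le2$, $A\y^\star=\be_1$, $\|\y^\star\|=n$ and $\|\nabla q\|^2=32/n^2$. If $A\y=\mu\be_1+\bxi$, then $y_j\ge\sqrt n\,\mu-\sqrt{2n}\,\|\bxi\|$ for $j\le n$ by Cauchy--Schwarz. Therefore
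\begin{equation}\label{eq:read}
\mu\ge1\ \text{ and }\ \|A\y-\mu\be_1\|\le1/4\quad\Longrightarrow\quad q(\y)\ge2 .
\end{equation}

\begin{example}\label{ex}
A \emph{stage} has an age $\tau\in\R$, an input $u_0\in\R$, primal variables $\bu\in\B(U)$ and $\w\in\B(n)$, and a dual variable $\y\in\B(3n)$. All three balls are in $\R^m$. With $\alpha=\alpha(\tau)$, abbreviate
\begin{gather*}
\bd:=E\w-A\y,\qquad v:=u_h-1,\qquad b:=\psi(\tau)\psi(v/\alpha),\qquad\beta:=\psi(2\alpha^2/n),\\
s:=\alpha\psi(-\tau),\qquad\sigma:=7n\,\psi(2-\tau/W),\qquad\rho:=\psi(-\tau-1)\,\psi(2-4\|\w\|/\alpha)+2\psi(\tau/W-2).
\end{gather*}
The stage function is $g(\tau,u_0,\bu,\w,\y):=g_1+\dots+g_5$, where
\begin{align*}
g_1&:=\tfrac12\|\w\|^2+(-1-w_1)_+^2-\phi\big(w_1-1+4\psi(u_0-1)\big)+\textstyle\sum_{j=1}^h(-1-u_j)_+^2,&&\text{(source)}\\
g_2&:=-H(|\bd|_\delta,s)+\tfrac12\Lambda(|\bd|_\delta,\sigma),&&\text{(link)}\\
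g_3&:=-\alpha^2\Lambda\big(\|\y-b\y^\star\|/(3n),\,\rho\big),&&\text{(curvature)}\\
g_4&:=32\|\w\|^2-H(8\|\w\|,s),&&\text{(guard)}\\
g_5&:=\psi(\tau)\Big[6\alpha^2\big(1-\psi(\tfrac v{2\alpha})\big)+\big(1-\psi(\tfrac v\alpha)\big)J\Big],&&\text{(output)}
\end{align*}
and
\[
J:=\frac{1-\beta}{1200}\Big(1-\psi(q(\y)-1)\chi(u_h)\Big)+\beta\sum_{j=1}^h\Big(1-\psi(u_{j-1}-1)\chi(u_j)\Big)\ \ge0 .
\]
The full variables are $\x=(t,\bu^1,\w^1,\dots,\bu^M,\w^M)$ and $\y=(\y^{(0)},\dots,\y^{(4W-1)})$, in
\[
\cX:=[0,M+1]\times\big(\B(U)\times\B(n)\big)^M,\qquad\cY:=\B(3n)^{4W}.
\]
Thus $\cY$ has diameter $12n^2$. Stage $i$ uses the dual ball numbered $i\bmod4W$, with coordinates of its own. Precisely, $\y^i$ is the cyclic shift of $\y^{(i\bmod4W)}$ that moves coordinates $(i-1)n+1,\dots,in$ to positions $1,\dots,n$. With $u^0_h:=2$ and an absolute constant $K>0$ fixed in Lemma~\ref{lem:loc}, set
\[
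f(\x,\y):=-Kt+\sum_{i=1}^Mg\big(t-i,\ u_h^{i-1},\ \bu^i,\ \w^i,\ \y^i\big).
\]
\end{example}

\begin{remark}
For ages in $[0,W]$ and $\delta=0$, the vector $\w$ acts as a Lagrange multiplier. Once the input is on, it forces $A\y$ close to a multiple of $\be_1$, and then $q(\y)$ switches on the output $u_h$. If a stage is old and still off, its curvature may be too large for the multiplier. The purely primal chain in $J$ then takes over. The link is removed during ages $[W,2W]$ and the curvature during $[2W,3W]$, which frees the dual ball for reuse. At negative ages the stage is flat near $\y=\bz$ unless $\w$ is large, and the guard keeps it from holding back the clock.
\end{remark}

Call a stage \emph{live} if $-W<\tau<3W$. We always have $|\bd|_\delta\le\|\bd\|\le7n$. For $\tau\le-W$ we have $s=\sigma=7n$, $b=0$ and $\rho=1$, so $g_2=g_3=g_5=0$. For $\tau\ge3W$ we have $s=\sigma=0$, $\rho=2$ and $\beta=1$, so $g_2=g_3=0$ and $J$ does not involve $\y$. Thus a stage that is not live is independent of $\y$ and has $\partial_\tau g=0$. Each dual ball serves at most one live stage, so the dual problem separates over the stages.

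\subsubsection{Verifying the Assumptions}
The constants in the next three lemmas do not depend on $n,M,m,U$ or $\delta$. The first is proved in Appendix~\ref{app:smooth}.

\begin{lemma}[Smoothness]\label{lem:smooth}
The gradient of $f$ is $\ell_0$-Lipschitz on $\cX\times\cY$ for an absolute constant $\ell_0\ge1$.
\end{lemma}

\begin{lemma}[Dual growth]\label{lem:growth}
The function $f$ is concave in $\y$. It satisfies Assumption~\ref{ass:kl} with $\ell=\ell_0$ and
\[
R=R_0:=C_\theta\cdot\begin{cases}n^{1/(2\theta-1)},&\theta<3/4,\\ n^2\sqrt{\log n},&\theta=3/4,\\ n^2,&\theta>3/4.\end{cases}
\]
\end{lemma}
\begin{proof}
Fix the primal variables of a live stage, and let $\cS$ be the maximizer set of $g$ on $\B(3n)$. We first show that $g$ is concave in $\y$ and that
\begin{equation}\label{eq:qg}
\max g-g(\y)\ge\frac{\alpha^2}{72n^2}\dist^2(\y,\cS).
\end{equation}
Write $r=|\bd|_\delta$, a convex function of $\y$. Then $-g_2$ equals $H(r,s)$ for $\tau\le W$ and $\frac12r^2-\frac12(r-\sigma)_+^2$ for $\tau\ge0$. Both are convex and nondecreasing in $r$, so $g_2$ is concave. So is $g_3$.

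\emph{Case $\rho=0$.} This includes all $\tau\in[-1,2W]$. Here $g_3$ is $\frac{2\alpha^2}{9n^2}$-strongly concave. The Lipschitz constant of $\nabla_{\y}g_5$ in $\y$ is at most $\frac{4\cdot32}{1200n^2}<\frac1{9n^2}$. So $g$ is $\frac{\alpha^2}{9n^2}$-strongly concave, which gives \eqref{eq:qg}.

\emph{Case $\tau>2W$.} Only $g_3$ involves $\y$. It is $-\alpha^2/(9n^2)$ times the squared distance to a ball centered at $b\y^\star$. The projection of $\y$ onto this ball lies on the segment $[\y,b\y^\star]$, so it is feasible. This gives \eqref{eq:qg}.

\emph{Case $\tau<-1$ and $\rho>0$.} Now $\|\w\|\le\alpha/2$, $s=\alpha$, $b=0$ and $g_5=0$. Both $g_2$ and $g_3$ are nonpositive and vanish at $\y=\bz$, so the gap is $-g_2-g_3$. Let $\lambda\in[0,1]$ be the largest number such that both vanish at $\lambda\y$. Then $\dist(\y,\cS)\le(1-\lambda)\|\y\|$, and we may assume $\lambda<1$. There are two possibilities. If $\lambda\|\y\|=3n\rho$, then $-g_3=\alpha^2(1-\lambda)^2\|\y\|^2/(9n^2)$. Otherwise $|E\w-\lambda A\y|_\delta=\alpha$, and convexity gives $\alpha\le\lambda|\bd|_\delta+(1-\lambda)\alpha/2$. Hence $|\bd|_\delta-\alpha\ge(1-\lambda)\alpha/2$, and \eqref{eq:H} gives $-g_2\ge\alpha^2(1-\lambda)^2/8$. As $\|\y\|\le3n$, \eqref{eq:qg} follows in both cases.

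We now sum over the live stages. Let $\tau_i=t-i$, $\eta_i:=\dist^2(\y^i,\cS_i)/(36n^2)\le1$ and $S:=\sum_i\eta_i$. The distance from $\y$ to the maximizer set of $f(\x,\cdot)$ is $6n\sqrt S$. If $S\ge4$, at most $S/4+1\le S/2$ stages have $|\tau_i|<S/8$, so the others contribute at least $S/2$ to $S$. Therefore $\sum_i(1+|\tau_i|)^{2\gamma}\eta_i\ge c_\theta S^{1+2\gamma}$, and this is also clear if $S<4$. By \eqref{eq:qg} and \eqref{eq:alow},
\[
\Phi(\x)-f(\x,\y)\ge\tfrac12\sum_i\alpha(\tau_i)^2\eta_i\ge c_\theta a^2S^{p/2}.
\]
So Lemma~\ref{lem:eb}(i) applies whenever $R^{p-2}\ge C_\theta n^pa^{-2}$. Finally, $a^{-2}$ is $\cO(1)$ for $p<4$, $\cO(\log n)$ for $p=4$, and $\cO(n^{p-4})$ for $p>4$. Since $p/(p-2)=1/(2\theta-1)$, this gives $R_0$.
\end{proof}

\begin{lemma}[Initial gap]\label{lem:gap}
We have $\partial_\tau g\le0$ whenever $\tau\le-2$. Moreover, $\Phi(\bz)-\inf\Phi\le K(M+1)+4M$.
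\end{lemma}
\begin{proof}
For $\tau\le-2$, the function $g$ depends on $\tau$ only through $\alpha=s$, and $\alpha'\le0$. So we must show $\partial_\alpha g\ge0$. By \eqref{eq:H}, $\partial_\alpha g_2\ge0$ and $\partial_\alpha g_4\ge0$. If $\|\w\|\le\alpha/4$, then $\rho=1$ and $\partial_\alpha g_3=0$. Otherwise $\partial_\alpha g_4=2\alpha$ by \eqref{eq:H}, while $\partial_\alpha g_3\ge-2\alpha$ because $\Lambda\le1$ and $\rho$ is nondecreasing in $\alpha$. This proves the first claim.

At $\x=\bz$ we have $g_1,g_2,g_3\le0$ and $g_4=g_5=0$, so $\Phi(\bz)\le0$. By separability, it remains to show that $g\ge-4$ at $\y=\y^\star$. By the first claim we may assume $\tau\ge-2$. We have $g_4,g_5\ge0$ and $g_2\ge-\frac12\|E\w-\be_1\|^2$, so
\[
g_1+g_2\ge w_1-\tfrac12+(-1-w_1)_+^2-(w_1+3)_+\ge-\tfrac72 .
\]
Also $g_3\ge-\alpha^2(1-b)^2/9$. For $\tau\le1$ this is at least $-1/9$. For $\tau\ge1$ we have $(1-b)^2\le1-\psi(v/(2\alpha))$, so $g_3+g_5\ge0$.
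\end{proof}

\subsubsection{Locating the Stationary Points}
The next lemma is the core of the argument. At a GS point every stage of age at least one has passed on its signal, and the stages together cannot stop the clock.

\begin{lemma}\label{lem:loc}
There is an absolute constant $K$ with the following property. For all $n,M$ there are $\delta>0$ and $U<\infty$, independent of $m$, such that every $10^{-5}$-GS point of $f$ has $u^M_h>2$.
\end{lemma}
\begin{proof}
In Steps 1--3 we take $\delta=0$ and $U=\infty$, and consider an $\eps_1$-GS point with $\eps_1:=2\cdot10^{-5}$. For a live stage $i$, let $\zeta_i$ be the Euclidean norm of the residuals in $\bu^i$, in $\w^i$ and in its dual ball. Then $\sum_i\zeta_i^2\le2\eps_1^2$.

\emph{Step 1: signs of the derivatives in $\bu$.}
Each of $g_1,g_2,g_4,g_5$ is nonincreasing in $u_0,\dots,u_h$. The term $g_3$ involves only $u_h$. Using $\|\y-b\y^\star\|\le4n$ and $\psi'(r)\le2\psi'(r/2)$, we get
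\[
\partial_vg_3\le\tfrac89\alpha\psi(\tau)\psi'(\tfrac v\alpha)\le2\alpha\psi(\tau)\psi'(\tfrac v{2\alpha}).
\]
The first summand of $g_5$ has derivative $-3\alpha\psi(\tau)\psi'(\frac v{2\alpha})$. Together, these two contribute at most
$-2\psi(\tau)\min\{v,2\alpha-v\}_+$.
So each $\partial f/\partial u^i_j$ is a sum of nonpositive contributions, and none of them can be below $-\eps_1$. In particular, $g_1$ forces $u_j\ge-2$ for $j\le h$.

Call a stage of age $\tau\ge1$ \emph{finished} if $v>\alpha$. A finished stage has $u_h>2$, and if it is live then $(2\alpha-v)_+\le\zeta_i/2$. An unfinished stage of age $\tau\ge1$ has $v\le\eps_1$.

\emph{Step 2: every stage of age $\tau\ge1$ is finished.}
By induction on $i$ we may assume $u_0\ge2$. Then
\begin{equation}\label{eq:mu}
\nabla_{\w}g_1=\w-\mu\be_1,\quad\text{where }\mu:=2(-1-w_1)_++\psi(w_1+3)\ge1,\ \text{ and }\mu=1\text{ if }w_1\ge-1 .
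\end{equation}
Suppose the stage is unfinished. Then $1-\psi(v/\alpha)\ge1/2$ and $-2\le u_h<2$.

If $\beta\ge1/2$, take the first $j\ge1$ with $u_j<2$. The $j$th term of the sum in $J$ contributes at most $-\frac12\cdot\frac12\cdot\frac18$ to $\partial f/\partial u_j$. This contradicts Step~1.

If $\beta<1/2$, then $\alpha^2<n/4$. Hence $\tau<W$, $\rho=0$ and $g_2=-\frac12\|E\w-A\y\|^2$. With $\bxi:=A\y-\mu\be_1$, we have $\nabla_{\w}g=(\w-E\w)+\bxi$. We claim that $\|\bxi\|\le1/4$, and may assume $\bxi\ne\bz$. Apply \eqref{eq:vi} with $\w'=-n\bxi/\|\bxi\|$. Since $\mu w_1\le w_1$, this gives
\[
\langle\w,A\y\rangle-w_1+n\|\bxi\|\le2n\eps_1 .
\]
Concavity and \eqref{eq:vi} with $\y'=\y^\star$ give
\[
w_1-\langle\w,A\y\rangle-\tfrac12-\tfrac{\alpha^2}9-\tfrac1{1200}\le g(\y^\star)-g(\y)\le4n\eps_1 .
\]
Adding the two yields $\|\bxi\|\le6\eps_1+1/n+1/36\le1/4$. By \eqref{eq:read}, $q(\y)\ge2$. The first term of $J$ then contributes at most $-\frac12\cdot\frac1{2400}\cdot\frac18<-\eps_1$ to $\partial f/\partial u_h$. This again contradicts Step~1.

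\emph{Step 3: the clock is at its endpoint.}
We bound $\partial_\tau g$ for each live stage. For $\tau\le-2$ it is nonpositive by Lemma~\ref{lem:gap}. At most four stages have $|\tau|<2$. For them $\alpha=1$, $s\le1$ and $J\le3$, so $|\partial_\tau g|\le C$ by \eqref{eq:H}.

Now let $\tau\ge2$. By Step~2, the stage is finished and \eqref{eq:mu} holds. Near the given point we have $b=1$, $s=0$, $g_4=0$ and $g_5=3(2\alpha-v)_+^2$. Put $\tilde\w:=\w-\be_1$ and $\tilde\y:=\y-\y^\star$.

(a) If $2\le\tau\le W$, only $\alpha$ varies with $\tau$. Since $\alpha'\ge0$ and $\partial_\alpha g_3\le0$,
\[
\partial_\tau g\le12\alpha'(2\alpha-v)_+\le6\alpha'\zeta_i .
\]

(b) If $W<\tau<2W$, only $\sigma$ varies. So $\partial_\tau g=|\sigma'|\,\pi$, where $\pi:=(\|\bd\|-\sigma)_+$ and $|\sigma'|\le14/n$. Let $\bar\bd:=\proj_{\B(\sigma)}\bd$. Then
\[
\nabla_{\w}g=\w-\mu\be_1-\bar\bd,\qquad\nabla_{\y}g=A^\top\bar\bd-\tfrac{98}9\tilde\y,\qquad\bd=E\tilde\w-A\tilde\y .
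\]
Put $\omega:=(\|\tilde\w-\bar\bd\|^2+\|\tilde\y\|^2)^{1/2}$. By \eqref{eq:mu}, $(1-\mu)(w_1-1)\ge0$. Hence
\[
\langle\nabla_{\w}g,\tilde\w\rangle-\langle\nabla_{\y}g,\tilde\y\rangle
\ge\|\tilde\w\|^2-2\langle\bar\bd,\tilde\w\rangle+\langle\bar\bd,\bd\rangle+\|\tilde\y\|^2=\omega^2+\sigma\pi .
\]
By \eqref{eq:vi}, the left side is at most $\zeta_i\|(\tilde\w,\tilde\y)\|\le\zeta_i(\omega+\sigma)$. So $\omega\le\zeta_i$ or $\pi\le\zeta_i$. Also $\pi=\|E(\tilde\w-\bar\bd)-A\tilde\y\|\le3\omega$. In both cases $\pi\le3\zeta_i$, and $\partial_\tau g\le42\zeta_i/n$.

(c) If $2W\le\tau<3W$, the only term that depends on $\tau$ or $\y$ is $g_3=-\frac{49}9(\|\tilde\y\|-3n\rho)_+^2$. So $\partial_\tau g=3n\rho'\|\nabla_{\y}g\|$, with $\rho'\le4/W$. The gradient $\nabla_{\y}g$ points toward the feasible point $\y^\star$, so \eqref{eq:vi} gives $\|\nabla_{\y}g\|\le\zeta_i$. Thus $\partial_\tau g\le12\zeta_i/n$.

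In all three cases $\partial_\tau g\le C\sqrt{\nu(\tau)}\,\zeta_i$. By Cauchy--Schwarz and \eqref{eq:nu}, the sum of $\partial_\tau g$ over all stages is at most an absolute constant $C_0$, which does not depend on $K$. Take $K:=C_0+1$. Then $\partial_tf\le-1$, and at an $\eps_1$-GS point this forces $t=M+1$. So stage $M$ has age $1$ and is finished.

\emph{Step 4: positive $\delta$ and finite $U$.}
Since $\bd$ has at most $n$ nonzero entries, its projection onto $[-\delta,\delta]^m$ has norm at most $\sqrt n\,\delta$. The gradient of $\Lambda(|\bd|_\delta,s)$ in $(\bd,s)$ is that of $\Lambda(\|\cdot\|,s)$, evaluated at $\bd$ minus this projection. Hence, as $\delta\to0$, $\nabla f$ converges to its value at $\delta=0$, uniformly in the point, in $m$ and in $U$.

Next, take $\delta=0$. Each $\partial f/\partial u^i_j$ is nonpositive. It is bounded in terms of $n$ when $u^i_j\ge0$, and it vanishes when $u^i_j\ge14n+1$ or $j>h$. So $\langle\nabla_{\bu^i}f,\bu^i\rangle\ge-C_n$ for a constant $C_n$ depending only on $n$. If $\|\bu^i\|=U$, it follows that
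\[
\|\nabla_{\bu^i}f+\lambda\bu^i\|^2\ge\|\nabla_{\bu^i}f\|^2-C_n^2/U^2\qquad\text{for all }\lambda\ge0 .
\]
Therefore, for small $\delta$ and large $U$, every $10^{-5}$-GS point is an $\eps_1$-GS point of the instance treated in Steps 1--3.
\end{proof}

A \emph{rotation} of $f$ is obtained by applying an orthogonal map to each of the $2M+4W$ copies of $\R^m$. It preserves $\cX$, $\cY$ and the assumptions. We keep writing $u^i_j,w^i_j,y^i_j$ for the rotated coordinates. The following lemma is proved in Appendix~\ref{app:hide}.

\begin{lemma}\label{lem:hide}
Let $\delta>0$ and $U<\infty$, and let $m$ be large enough. For every randomized first-order method there is a rotation of $f$ on which, with probability at least $9/10$, each of the first $Mh$ queries has $|u^M_h|<1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gs}]
Choose $K,\delta,U$ by Lemma~\ref{lem:loc}, and then $m$ by Lemma~\ref{lem:hide}. A point with $|u^M_h|<1$ is not a $10^{-5}$-GS point. Its primal part is not a $10^{-5}$-OS point either, since by \eqref{eq:osgs} it would then be within distance $1$ of the primal part of a $10^{-5}$-GS point.

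Apply \eqref{eq:scale} with $\lambda'=\ell/\ell_0$ and $\lambda=10^5\ell_0\eps/\ell$. The tolerance $10^{-5}$ becomes $\eps$. By Lemmas~\ref{lem:smooth}--\ref{lem:gap}, the scaled problem satisfies both assumptions provided that
\[
12\lambda n^2\le D,\qquad\lambda R_0\le R,\qquad\lambda'\lambda^2\big(K(M+1)+4M\big)\le\Delta .
\]
Take the largest admissible $n$ and $M$. In the stated range of $\eps$ we have $n\ge8$ and $M\ge1$, with
\[
n=\Theta\big(\min\{Q_\theta(\kappa),\sqrt{\ell D/\eps}\}\big),\qquad M=\Theta(\ell\Delta/\eps^2).
\]
Lemma~\ref{lem:hide} now gives the claim for the first $Mn/2$ queries.
\end{proof}

\subsection{Optimization Stationarity}
We use the following result of \citet[Theorem 3.1]{PZL26}. Under Assumption~\ref{ass:basic} alone, if $\eps<\sqrt{8\ell\Delta/3}$, every deterministic method needs $\Omega\big(\ell\Delta\eps^{-2}(1+\ell D/\eps)\big)$ queries in the worst case to find an $\eps$-OS point. The hidden constant is absolute.

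\begin{proof}[Proof of Theorem~\ref{thm:os}]
Normalize $\ell=R=1$. Put $D_0:=\min\{D,\eps^{2/p}\}$. Let $f_0$ satisfy Assumption~\ref{ass:basic} with parameters $(1/2,D_0,\Delta/2)$, and let $\Phi_0$ be its value function. Define $f:=f_0-D_0^{p-2}\|\y\|^2$. Then $0\le\Phi_0-\Phi\le\eps^2$, so $f$ satisfies Assumption~\ref{ass:basic} in the stated range of $\eps$. At distance $r\le D_0$ from the maximizer, the dual gap of $f$ is at least $D_0^{p-2}r^2\ge r^p$. So Assumption~\ref{ass:kl} holds by Lemma~\ref{lem:eb}(i).

Let $\z$ be an $\eps$-OS point of $f$, so that $\|\x_{\z}-\z\|\le\eps/2$. The function $\Phi+\frac12\|\cdot-\z\|^2$ is $\frac12$-strongly convex on $\cX$ and has the subgradient $\z-\x_{\z}$ at $\x_{\z}$. Its minimizer $\x_1$ is therefore within $\eps$ of $\x_{\z}$. Let $\x_0$ minimize $\Phi_0+\frac12\|\cdot-\z\|^2$ on $\cX$. Adding the two strong convexity inequalities gives $\frac12\|\x_0-\x_1\|^2\le\eps^2$. Hence $\|\x_0-\z\|\le3\eps$, which says that $\z$ is a $3\eps$-OS point of the $\frac12$-smooth function $f_0$.

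One query to $f_0$ simulates one query to $f$. The cited result thus gives $\Omega(\Delta D_0/\eps^3)$ queries, and $D_0/\eps=\min\{D/\eps,\kappa^{2\theta-1}\}$.
\end{proof}

\begin{remark}\label{rem:guess}
The same reduction preserves $\cO(\eps)$-GS points if $D_0=\eps^{1/(p-1)}$. Applied to the GS bound of \citet{PZL26}, it gives only $\Omega(\eps^{-2}\sqrt{D_0/\eps})=\Omega(\eps^{-(3-1/(2\theta))})$. The factor $\sqrt{D_0/\eps}$ is also enough, up to logarithms, to solve one proximal subproblem to dual residual $\eps$: take $\varrho=D_0$ in Lemmas~\ref{lem:anchor} and~\ref{lem:solve}. Theorem~\ref{thm:gs} shows that $\tO(\eps^{-2})$ solves of this cost cannot suffice, however the centers and anchors are chosen.
\end{remark}

\section{Closing Remarks}\label{sec:close}
For concave duals, the speed-up that GS draws from a large perturbation does not add to the speed-up from a \KL{} inequality. Up to logarithms, the better of the two is optimal, and they trade places at $\theta=3/4$.

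Several questions remain. Our instance has many dual maximizers, and we use this to keep the stages of negative age flat. So Theorem~\ref{thm:gs} does not cover the smaller class of uniformly concave duals. It also does not cover problems in which $\cX$ must be the whole space or $\cY$ a single ball. For $\theta>3/4$, we have proved the sharp OS exponent only for deterministic methods. Finally, we do not know whether the logarithmic loss in our lower bound at $\theta=3/4$ reflects a real gain for some algorithm.

\appendix
\section{Useful Lemmas}\label{app}
\subsection{Proof of Lemma~\ref{lem:solve}}\label{app:solve}
The function $d_{\z}-\frac{r_{\y}}2\|\cdot-\bar\y\|^2$ is $r_{\y}$-strongly concave, has a $3$-Lipschitz gradient, and is maximized at $\y^+$. To evaluate its gradient with error $\eta'$, it suffices to find $\x_{\z}(\y)$ within $\eta'$. This is a strongly convex problem with condition number at most $3$, and
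\[
\|\x_{\z}(\y)-\z\|\le D+\|\x_{\z}-\z\|\le D+(\Delta+\|\z\|^2)^{1/2}.
\]
So projected gradient descent from $\z$ needs $\cO(\log(\Xi/\eta'))$ calls.

We use the following result of \citet{dA08}. On a compact convex set of diameter $D$, run Nesterov's method from $\y^0$ on an $\cO(1)$-smooth concave function with maximizer $\y^+$, using gradients with error at most $\eta'$. The method queries only feasible points, and after $k$ iterations its optimality gap is $\cO(\|\y^0-\y^+\|^2/k^2+\eta'D)$.

By strong concavity, $k=\cO(r_{\y}^{-1/2})$ iterations halve the squared distance to $\y^+$, up to an additive $\cO(\eta'D/r_{\y})$. Let $\eta'$ be a small constant multiple of $r_{\y}\eta^2/(1+D)$. After $\cO(\log\Xi)$ restarts we obtain $\hat\y$ within $\eta/4$ of $\y^+$. Finally, compute $\hat\x$ within $\eta/4$ of $\x_{\z}(\hat\y)$, and hence within $\eta/2$ of $\x^+$.\qed

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
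For $s\ge0$, the value $\Lambda(|\bd|_\delta,s)$ is twice the squared distance from $(\bd,s)$ to the convex set $\{(\bd',s'):|\bd'|_\delta\le s'\}$. So its gradient in $(\bd,s)$ is $4$-Lipschitz. This includes the case $\delta=0$. Consequently $g$ has a locally Lipschitz gradient, and it suffices to bound second derivatives almost everywhere. Let $\nabla$ denote differentiation in $(u_0,\bu,\w,\y)$. We claim that
\begin{equation}\label{eq:hess}
\|\nabla^2g\|\le C,\qquad\|\partial_\tau\nabla g\|\le C\sqrt\nu,\qquad|\partial_\tau^2g|\le C\nu .
\end{equation}
Each primal coordinate other than $t$ occurs in at most two stages, and each dual ball occurs in at most one live stage. So \eqref{eq:hess} and $\sum_i\nu(t-i)\le C$ prove the lemma.

The term $g_1$ does not involve $\tau$ and has bounded second derivatives. For $g_2$ and $g_4$, we have $|\partial_sH|\le2s$ and $|\partial_\sigma\Lambda|\le14n$. By \eqref{eq:nu} and $W=n^2$,
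\[
(s')^2+s|s''|+(\sigma')^2+n|\sigma''|\le C\nu .
\]
The chain rule now gives \eqref{eq:hess} for these two terms.

For $g_3$ and $g_5$, say that a function has \emph{size} $\lambda=\lambda(\tau)$ if its derivatives $\partial_\tau^j\nabla^k$ are bounded by $C\lambda\,\nu^{j/2}\alpha^{-j-k}$ for all $j,k\ge0$ with $j+k\le2$. Size $\alpha^2$ implies \eqref{eq:hess}. Sizes multiply under products. Applying a map with bounded value, gradient and Hessian to functions of size $1$ gives size $1$.

By \eqref{eq:nu}, $\alpha$ has size $\alpha$ and $1/\alpha$ has size $1/\alpha$. The following functions have size $1$.
\begin{itemize}
\item $\psi(\tau)$ and $\psi(-\tau-1)$, which vary only where $\alpha=\nu=1$.
\item $\psi(\tau/W-2)$, which varies only where $\sqrt\nu/\alpha=1/(7W)$.
\item $\y/n$ and $q(\y)$, because $\|\y\|\le3n$ and $\alpha\le7n$.
\item $\psi(v/\alpha)$, $\psi(v/(2\alpha))$ and $\psi(2-4\|\w\|/\alpha)$. The first two vary only where $0\le v\le2\alpha$, and the third only where $\alpha/4\le\|\w\|\le\alpha/2$.
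\end{itemize}
Hence $b$ and $\rho$ have size $1$, and both $g_3$ and the first summand of $g_5$ have size $\alpha^2$.

It remains to show that $J$ has size $\alpha^2$. Since $\psi(0)=0$ and $\beta$ is constant where $\alpha^2\ge n/2$, the function $\beta$ has size $\min\{1,\alpha^2/n\}$. As $\alpha\ge1$, $\chi(u_h)$ has size $\alpha^2$, and so does the first term of $J$. The sum in $J$ does not involve $\tau$. Its value is at most $n$, its gradient has norm at most $C\sqrt n$, and its Hessian is tridiagonal with bounded entries. So it has size $\max\{n,\alpha^2\}$, and its product with $\beta$ has size $\alpha^2$.\qed

\subsection{Proof of Lemma~\ref{lem:hide}}\label{app:hide}
Call $u^i_j$ for $1\le j\le h$, and $w^i_j,y^i_j$ for $1\le j\le n$, the \emph{chain coordinates}. Give each the \emph{level} $(i-1)h+\min\{j,h\}$. Since
$\|\y-b\y^\star\|^2=\|\y\|^2-2b\langle\y,\y^\star\rangle+b^2n^2$,
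the formula for $f$ involves only $t$, the norms $\|\w^i\|$ and $\|\y^i\|$, and the chain coordinates. For $k\ge1$, let $f^{[k]}$ be given by the same formula, with the norms kept and the chain coordinates of level above $k$ replaced by zero.

We claim that $f=f^{[k]}$ on the open set where all chain coordinates of level at least $k$ have absolute value below $\delta/3$. Consider a stage that contains a coordinate of level above $k$. The following hold both before and after the replacement.
\begin{itemize}
\item The coordinates $u_h,y_{h+1},\dots,y_n$ are small. So $v<0$, $b=0$, and $\psi(q(\y)-1)=0$.
\item If $u_j$ has level above $k$, then $u_{j-1}$ and $u_j$ are small. So $(-1-u_j)_+$, $\psi(u_j-1)$ and $\psi(u_{j-1}-1)\chi(u_j)$ vanish. This also covers the use of $u_h$ as the input of the next stage.
\item If $w_1$ has level above $k$, then $w_1$ and $u_0$ are small. So the second and third terms of $g_1$ vanish.
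\item An entry of $\bd$ that involves a level above $k$ involves at most three coordinates, all of level at least $k$. So it lies in $(-\delta,\delta)$ and does not affect $|\bd|_\delta$.
\end{itemize}
These are all the occurrences of the replaced coordinates, which proves the claim.

Draw the orthogonal maps independently from the Haar measure. Each chain coordinate becomes an inner product with a random unit vector, and $f^{[k]}$ depends only on the vectors of level at most $k$. Run the method with its $k$th query answered by $f^{[k]}$. That query is then determined by the random seed and the vectors of level below $k$. Given these, each vector of level at least $k$ is uniform on the unit sphere of a subspace of dimension at least $m-Mn$. Each component of the query in a copy of $\R^m$ has norm at most $U$. By Chebyshev's inequality, the corresponding coordinate has absolute value at least $\delta/3$ with probability at most $9U^2/(\delta^2(m-Mn))$.

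There are $Mh$ queries and at most $3Mn$ chain coordinates. For large $m$, a union bound shows that none of these events occurs with probability at least $9/10$. In that case the claim shows, by induction on $k$, that the run coincides with the run on the rotated $f$. Since $u^M_h$ has level $Mh$, all these queries satisfy $|u^M_h|<\delta/3<1$. Averaging over the orthogonal maps gives one fixed rotation for which the probability over the seed is at least $9/10$.\qed

\end{document}
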